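# The Breakdown Point for Identifying the Spectrum of a Linear Time Series is One Quarter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A high breakdown point regression estimator fitted to an autoregression of order $p$ is guaranteed to withstand only about a fraction $1/(2p+2)$ of replaced observations. We determine how much replacement the spectrum itself can withstand. Consider linear processes whose standardized i.i.d. innovations have uniformly bounded densities and uniformly integrable squares. We prove that two such processes with mutually singular spectra cannot coincide at more than half of all dates in the long run, and that this bound is stable uniformly over all filters. Under a logarithmic summability condition on the filter, it follows that a confidence set for the spectrum can remain asymptotically valid, with the overlap between its members bounded away from zero, if and only if the replaced fraction is below $1/4$. The threshold is the same for every such model containing the Gaussian AR(1) processes, whatever its order or memory. We also give a point estimator whose overlap with the true spectrum stays bounded away from zero below $1/4$, and an average of several fits that does so below $1-1/\sqrt2$.

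## 1 Introduction

Much of the econometric interest in high breakdown point methods comes from time series. Zinde-Walsh (2002) developed asymptotics for the least median of squares (LMS) estimator of Rousseeuw (1984), and for smoothed versions of it, under conditions that admit lagged dependent variables. She also showed that smoothing preserves a breakdown point close to $1/2$. That breakdown point counts rows of the regression. In an autoregression of order $p$ one bad observation enters $p+1$ rows, so the guarantee in terms of observations is only about $1/(2p+2)$; see Rousseeuw and Leroy (1987, Section 7.2) and Raymaekers and Rousseeuw (2023). With moving average terms, one bad observation affects all later residuals. We ask what fraction of a series can be replaced, by someone who has seen all of it, before its dynamics are lost.

Several partial answers exist. Ma and Genton (2000) obtain a breakdown point of 25% for an estimator of a single autocovariance. Genton and Lucas (2003) compute breakdown points of particular AR(1) estimators under specified outlier schemes. Kleiner, Martin and Thomson (1979) estimate spectra after robust filtering. Muler, Peña and Yohai (2009) bound the propagation of outliers in ARMA models, and study the resulting bias numerically. We know of no sharp threshold for the whole spectrum that holds uniformly over the order of the model.

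Outside equivariant problems, breakdown has to be defined with care (Davies and Gather, 2005). Following Hampel (1971), we take it to mean that a bounded distance reaches its maximum. Define the *overlap* of two spectral densities by

$$\rho(f,g)=\frac{2\int\sqrt{fg}}{\int(f+g)}=1-\frac{\int(\sqrt f-\sqrt g)^2}{\int(f+g)}.\tag{1}$$

It equals one only when $f=g$. It is near zero when the scale of $g$ has exploded or imploded relative to $f$, or when $g$ has almost all its power at frequencies where $f$ has almost none. A model breaks down when the same contaminated data can come from spectra with arbitrarily small overlap. This is an identification notion, in the spirit of He, Simpson and Portnoy (1990) and Horowitz and Manski (1995).

Under the conditions stated in the abstract, we show that breakdown occurs exactly at $1/4$. The upper bound is elementary. The series $y_t$ and $(-1)^ty_t$ agree at half of all dates and may have disjoint spectra, and there is a series a quarter away from each. The main theorem says that no other pair of filters, and no other dependence between the two series, does better.

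This cannot be seen one date or one lag at a time. Series with disjoint spectra are asymptotically uncorrelated, but two uncorrelated standard normal variables can be equal with probability about $0.876$. Moreover, if the frequency axis is cut into many short arcs which are allotted at random to two spectra, the spectra are disjoint while all their autocorrelations at non-zero lags are close to zero.

Our proof observes the difference of the two series through Gaussian noise of decreasing size. If the series agree at more than half of the dates, an entropy count forces the information in this observation to grow at least like a power of its precision. The dates of agreement can then be located using a negligible part of the information available at a finer precision. They can therefore be treated as non-random, and for non-random dates a matrix inequality gives the bound $1/2$.

The entropy count is related to the uncertainty principle of Donoho and Stark (1989) and uses the identity of Guo, Shamai and Verdú (2005). Controlling a data-dependent choice by its mutual information is the method of Russo and Zou (2016). Our estimators are minimum distance estimators in the tradition of Donoho and Liu (1988), based on block frequencies as in Ornstein and Weiss (1990). They show what is statistically possible. We make no claim that they are easy to compute, and our lower bounds on the overlap are not numerically explicit.

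Section 2 states the main theorem, Section 3 derives the breakdown results, and Section 4 concludes. Appendix A contains auxiliary results, Appendix B proves the results of Section 2, and Appendix C those of Section 3.

## 2 Series whose spectra do not overlap.

Consider the linear process

$$y_t=\mu+\sum_{j=-\infty}^{\infty}a_ju_{t-j},\qquad 0<\|a\|^2=\sum a_j^2<\infty,\tag{2}$$

with spectral density $f(\lambda)=|\sum a_je^{ij\lambda}|^2$. Integrals over frequency are with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$, so $\int f=\|a\|^2$.

**Assumption 1.** *The innovations $u_t$ are i.i.d. with a law $\nu$ in a fixed class $\mathcal N$ such that*

*(a) every $\nu\in\mathcal N$ has mean 0, variance 1 and a density bounded by a constant $K$;*

*(b) $\sup_{\nu\in\mathcal N}\int_{|x|>M}x^2\,d\nu\to0$ as $M\to\infty$.*

Part (b) holds for any finite class, and under any common bound on a moment of order above two. Symmetry is not required.

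We state the main theorem for series on a circle of $k$ dates, where filters are circulant matrices. For vectors in $R^k$ write $\langle x,y\rangle=k^{-1}\sum x_ty_t$ and $|x|^2=\langle x,x\rangle$. For a random vector write $\|x\|^2=E|x|^2$, and for a matrix write $\tau(M)=k^{-1}\operatorname{tr}M$. The analogue of (1) for circulant covariance matrices is

$$\rho(\Sigma_1,\Sigma_2)=2\tau(\Sigma_1^{1/2}\Sigma_2^{1/2})/\tau(\Sigma_1+\Sigma_2).$$

**Theorem 1** *For every $d<1/2$ there is $c>0$, depending only on $d$ and $\mathcal N$, with the following property. Let $A_1,A_2$ be real $k\times k$ circulant matrices, with $\Sigma_i=A_iA_i^\top$ and $\sigma^2=\tau(\Sigma_1+\Sigma_2)>0$. Let $u_1,u_2$ be random vectors, each with coordinates satisfying Assumption 1, and with any joint distribution. Let $\zeta\in R^k$ be non-random. Suppose that for some random vectors $z,e$*

$$A_1u_1-A_2u_2+\zeta=z+e,\qquad E\,\#\{t:z_t\ne0\}\le dk,\qquad\|e\|\le c\sigma.\tag{3}$$

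*Then $\rho(\Sigma_1,\Sigma_2)\ge c$.*

The proof is in Appendix B.

Here $z$ carries the gross discrepancies, $e$ allows the remaining agreement to be approximate, and $\zeta$ allows arbitrary deterministic trends. The constant does not depend on $k$ or on the filters. No smoothness, boundedness or positivity of the spectra is needed.

**Corollary 1** *For every $d<1/2$ there is $c>0$, depending only on $d$ and $\mathcal N$, such that any two processes (2) that satisfy Assumption 1, are defined on one probability space, and have*

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\Pr(y_{1t}\ne y_{2t})\le d\tag{4}$$

*also have $\rho(f_1,f_2)\ge c$. In particular, if $f_1f_2=0$ almost everywhere, the left side of (4) is at least $1/2$.*

The proof is in Appendix B.

Thus Ornstein's $\bar d$ distance between such processes with disjoint spectra is at least $1/2$. Equality is attained by the Gaussian process $y_t$ whose spectral density is the indicator of $|\lambda|<\pi/2$, together with $(-1)^ty_t$.

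## 3 Breakdown of confidence sets and of point estimators.

**Assumption 2.** *The model $\Theta$ is a set of parameters $\theta=(\mu,a,\nu)$ in (2), each with $\nu\in\mathcal N$ and $\sum a_j^2\log(2+|j|)<\infty$. It contains all zero-mean stationary Gaussian AR(1) processes.*

The model may consist of the AR($p$) processes for one $p\ge1$, the ARMA processes of all orders, or all processes meeting the condition. The last class includes stationary fractionally integrated processes.

We observe $w\in R^n$, which differs from $(y_1,\dots,y_n)$ at no more than $\varepsilon n$ dates. The dates and the new values may depend on the entire series. Call any such rule an *$\varepsilon$-contamination*.

A sequence of data-dependent sets $\mathcal S_n$ of spectral densities is *$\varepsilon$-resistant* if there is $c>0$ such that, for every $\theta\in\Theta$ and every $\varepsilon$-contamination,

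$$\liminf\Pr(f_\theta\in\mathcal S_n)>\tfrac12,\qquad \Pr\{\rho(f,g)\ge c\text{ for all }f,g\in\mathcal S_n\}\to1.\tag{5}$$

To construct such sets, take integers $q=q_n\to\infty$ and put $k=q^2$ and $\delta=(\log q)^{-1/2}$. For $x\in R^n$ let $P_x$ be the empirical distribution of its $\lfloor n/k\rfloor$ consecutive disjoint blocks of length $k$. Let $Q_\theta$ be the law of $(y_1,\dots,y_k)$ under $\theta$. Let $W$ be the quadratic Wasserstein distance, that is, the least value of $\|X-Y\|$ over couplings of two laws on $R^k$. We let $q$ grow so slowly that $k/n\to0$ and, for large $n$,

$$\sup_{\nu\in\mathcal N}E\,W(P_u,\nu^{\otimes k})\le1/q,\tag{6}$$

where $u$ is an i.i.d. sample of size $n$ from $\nu$. Appendix C shows that this is possible.

Say that $x$ *fits* $\theta$ if

$$\sum_{|j|>q}a_j^2\le\delta^2\|a\|^2\quad\text{and}\quad W(P_x,Q_\theta)\le\delta\|a\|.$$

Let $R_n(\theta)$ be the smallest fraction of the entries of $w$ that must be changed to obtain a series fitting $\theta$, with $R_n(\theta)=\infty$ if there is no such series. Define

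$$\mathcal S_n(\varepsilon)=\{f_\theta:\theta\in\Theta,\ R_n(\theta)\le\varepsilon\}.$$

**Theorem 2** *Under Assumptions 1 and 2, an $\varepsilon$-resistant sequence of sets exists if and only if $\varepsilon<1/4$. For $\varepsilon<1/4$ the sets $\mathcal S_n(\varepsilon)$ have the following stronger properties.*

*(a) For each $\theta\in\Theta$, with probability tending to one, $f_\theta\in\mathcal S_n(\varepsilon)$ simultaneously for all $\varepsilon$-contaminations.*

*(b) There are $c>0$, depending only on $\varepsilon$ and $\mathcal N$, and $n_0$ such that for $n\ge n_0$ and every $w\in R^n$, any two members of $\mathcal S_n(\varepsilon)$ have overlap at least $c$.*

The proof is in Appendix C.

Enlarging the model from the Gaussian AR(1) to all the linear processes of Assumption 2, with unknown mean and innovation law, therefore does not lower this breakdown point. The same threshold governs tests of where the power of a series lies.

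**Corollary 2** *Let Assumptions 1 and 2 hold. For a Borel set $\Omega$ of frequencies and $\kappa>0$, consider*

$$H_0:\int_{\Omega^c}f\le\kappa\int f,\qquad H_1:\int_\Omega f\le\kappa\int f.$$

*If $\varepsilon<1/4$, there is $\kappa>0$ such that for every $\Omega$ some test has error probability tending to zero at each parameter in $H_0$ or $H_1$, under every $\varepsilon$-contamination. If $\varepsilon\ge1/4$ and $\Omega=(-\pi/2,\pi/2)$, no such test exists for any $\kappa>0$.*

The proof is in Appendix C.

We turn to point estimation. Let $\hat\theta$ be any minimizer of $R_n$ over $\Theta$ and put $\hat f=f_{\hat\theta}$. Like LMS, this estimator looks for a model that accounts for most of the sample, but it counts observations and not regression rows. It does not use $\varepsilon$.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(a) For $0<\varepsilon<1/4$ there is $c_\varepsilon>0$, depending only on $\varepsilon$ and $\mathcal N$, such that for every $\theta\in\Theta$, with probability tending to one, $\rho(\hat f,f_\theta)\ge c_\varepsilon$ for all $\varepsilon$-contaminations. Moreover $c_\varepsilon\to1$ as $\varepsilon\to0$.*

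*(b) For every $\varepsilon<1-1/\sqrt2$ there is an estimator $\bar f$, an average of a bounded number of members of $\mathcal S_n(\varepsilon)$, for which the same lower bound holds with some positive constant depending only on $\varepsilon$ and $\mathcal N$.*

The proof is in Appendix C.

By (a), $\hat f$ is consistent when $o(n)$ observations are replaced. Part (b) does not conflict with Theorem 2. From $1/4$ onwards the data may admit several nearly disjoint spectra. An average can retain some overlap with each of them, although no procedure can tell which is correct.

## 4 Conclusions

For the linear processes considered here, the spectrum is identified up to a non-vanishing overlap precisely when less than a quarter of the observations can be replaced. The order and memory of the process play no part in this threshold. The reason is Theorem 1: agreement at a majority of dates forces two spectra to overlap.

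Overlap is a weak requirement. It does not control forecast errors near a unit root, and stronger criteria may have lower thresholds.

Two questions remain open. The first is the exact limit for point estimators, which may hedge as in Theorem 3(b). It is at most $1/2$, since two series of very different scales can be spliced in the middle. The second is to attain $1/4$ with a practical algorithm and a useful numerical bound on the overlap.

## Appendix A. Auxiliary results.

We use four known facts. Mutual information is denoted $I(\cdot\,;\cdot)$.

**(F1)** If $u$ has independent coordinates with densities bounded by $K$, and $O$ has $\ell$ orthonormal rows, then $Ou$ has a density bounded by $(K_0K)^\ell$, where $K_0$ is an absolute constant (Rudelson and Vershynin, 2015).

**(F2)** If $u$ has independent centred coordinates bounded by $M$, and $Y$ is a symmetric matrix, then
$$\log E\exp\{\lambda(u^\top Yu-Eu^\top Yu)\}\le K_M\lambda^2\operatorname{tr}Y^2\quad\text{for }|\lambda|\,\|Y\|_{op}\le1/K_M.$$
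This is the moment generating function form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(F3)** If $v$ is square integrable, $B_r$ is an independent standard Brownian motion in $R^k$, and $Z_r=rv+B_r$, then
$$\frac2kI(v;Z_s)=\int_0^s\|v-E(v|Z_r)\|^2\,dr$$
(Guo, Shamai and Verdú, 2005).

**(F4)** If $\mathcal G$ takes finitely many values and $u^*$ is a copy of $u$ independent of $\mathcal G$, then for bounded $g$
$$Eg(\mathcal G,u)\le I(\mathcal G;u)+E\log E(e^{g(\mathcal G,u^*)}|\mathcal G).$$
This is the Donsker–Varadhan inequality applied conditionally on $\mathcal G$.

By truncating and centring, Assumption 1(b) gives for each $\eta>0$ a coordinatewise decomposition

$$u=u^b+u^r,\qquad Eu^b_t=Eu^r_t=0,\quad|u_t^b|\le M_\eta,\quad E(u^b_t)^2\le1,\quad E(u_t^r)^2\le\eta^2.\tag{A1}$$

Hence the variables $\sum c_tu_t$ with $\sum c_t^2\le1$ have uniformly integrable squares. Indeed, each is the sum of a variable bounded in $L^4$ and a variable of $L^2$ norm at most $\eta$.

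The first lemma treats a non-random set of dates. We write $\preceq$ for the positive semidefinite order and $|Y|=(Y^2)^{1/2}$ for a symmetric matrix $Y$.

**Lemma A.1** *Let $\Sigma_1,\Sigma_2$ be circulant covariance matrices with $\Sigma_1\Sigma_2=0$, and let $C=\Sigma_1+\Sigma_2$. Let $P$ be a coordinate projection and $s>0$. Put*
$$N=(I+sPCP)^{-1/2}P,\qquad F_0=C(I+sC)^{-1}.$$
*Then $C^{1/2}N^2C^{1/2}\preceq F_0$ and*
$$\tau|N(\Sigma_1-\Sigma_2)N|\ge(2\tau P-1)\,\tau F_0.$$

Proof. The matrix $N$ is symmetric, since $P$ commutes with $PCP$. Let $\psi(x)=x/(1+sx)$, so that $F_0=\psi(C)$. Applying the identity $Y^\top(I+sYY^\top)^{-1}Y=\psi(Y^\top Y)$ to $Y=PC^{1/2}$ gives
$$F:=C^{1/2}N^2C^{1/2}=\psi(C^{1/2}PC^{1/2}).$$
Since $\psi$ is operator monotone, $F\preceq F_0$.

The matrices $C^{1/2}PC^{1/2}$ and $PCP$ have the same eigenvalues. Take a Euclidean orthonormal basis of the range of $P$ consisting of eigenvectors $x$ of $PCP$. By concavity, $\psi(x^\top Cx)\ge x^\top F_0x$. Summing, and using the constant diagonal of the circulant $F_0$, we get
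$$\tau F\ge\tau(PF_0)=\tau P\cdot\tau F_0.\tag{A2}$$

Write $\Sigma_1-\Sigma_2=C^{1/2}JC^{1/2}$, where $J$ is symmetric, commutes with $C$, and has $J^2=I$. Put $G=F^{1/2}$ and $G_0=F_0^{1/2}$. The square root is operator monotone, so $G\preceq G_0$. By polar decomposition $NC^{1/2}=UG$ with $U$ orthogonal. Therefore
$$\tau|N(\Sigma_1-\Sigma_2)N|=\tau|GJG|\ge\tau(GJGJ).$$
A product of two positive semidefinite matrices has non-negative trace. Thus $\tau(G_0G)\ge\tau F$ and
$$0\le\tau\{(G_0-G)J(G_0-G)J\}=\tau F_0-2\tau(G_0G)+\tau(GJGJ).$$
It follows that $\tau(GJGJ)\ge2\tau F-\tau F_0$, and (A2) completes the proof. ∎

The next lemma says that a choice carrying little information may be treated as non-random.

**Lemma A.2** *For each $\chi>0$ there is $\iota>0$, depending only on $\chi$ and $\mathcal N$, with the following property. Let $u$ satisfy Assumption 1, and let $F_0$ be non-random with $0\preceq F_0\preceq I/s$ and $\tau F_0=m$. Let $\mathcal G$ take finitely many values, with $I(\mathcal G;u)\le\iota ksm$. Let the matrices $X,S$ and the vector $b$ be functions of $\mathcal G$ such that*
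$$X^\top X\preceq F_0,\qquad S=S^\top,\qquad\|S\|_{op}\le1,\qquad\|b\|^2\le m.$$
*Then $\|Xu\|^2\le m$ and*
$$|E\langle Xu,SXu\rangle-E\tau(SXX^\top)|\le\chi m,\qquad|E\langle b,Xu\rangle|\le\chi m.$$

Proof. Use (A1) with $\eta=\chi/8$. Since $|Xx|^2\le\langle x,F_0x\rangle$ for every $x$, we have $\|Xu\|^2\le m$, $\|Xu^b\|^2\le m$ and $\|Xu^r\|^2\le\eta^2m$. Replacing $u$ by $u^b$ thus changes either expectation by at most $2\eta m$. Multiplying $E\tau(SXX^\top)$ by $E(u^b_t)^2\in[1-2\eta,1]$ changes it by at most $2\eta m$.

For a fixed value of $\mathcal G$, the matrix $Y=X^\top SX$ has $\|Y\|_{op}\le1/s$ and $\operatorname{tr}Y^2\le km/s$. Apply (F4) and (F2) to the centred quadratic form in $u^b$, with $\lambda=\pm s\sqrt\iota$ and $\iota$ small enough for (F2) to apply. This gives
$$ks\sqrt\iota\;\big|E\langle u^b,Yu^b\rangle-E(u^b_t)^2\,E\tau Y\big|\le(1+K_{M_\eta})\,\iota ksm.$$

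For the linear form, Hoeffding's lemma bounds the log moment generating function of $k\langle b,Xu^b\rangle$, at a fixed value of $\mathcal G$, by $M_\eta^2\lambda^2k|b|^2/s$. So (F4) gives the same estimate with $M_\eta^2$ in place of $K_{M_\eta}$. For $\iota$ small, both errors are at most $\chi m/2$. ∎

The last lemma passes from the line to the circle.

**Lemma A.3** *Let $y$ satisfy (2), let $q\ge3$ and $k\ge q^2$, and put $t_q^2=\sum_{|j|>q}a_j^2$. Let $A$ be the $k\times k$ circulant with coefficients $a_j$, $|j|\le q$, and let $u$ be the vector of innovations at dates $1,\dots,k$. Then*
$$\|(y_t-\mu)_{t=1}^k-Au\|\le t_q+3q^{-1/2}\|a\|.$$
*For two such filters, $\rho(\Sigma_1,\Sigma_2)-\rho(f_1,f_2)\to0$ uniformly as $q\to\infty$ and both ratios $t_q/\|a\|$ tend to zero.*

Proof. Truncating the filter costs $t_q$. Wrapping it around the circle affects at most $2q$ coordinates, each by at most $2\|a\|$ in $L^2$. This proves the inequality.

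The eigenvalues of $(AA^\top)^{1/2}$ are the values of $|\sum_{|j|\le q}a_je^{ij\lambda}|$ at $\lambda=2\pi l/k$. This function has Lipschitz constant at most $q\sqrt{2q+1}\,\|a\|$. The step function with those values is therefore within $t_q+O(q^{-1/2})\|a\|$ of $\sqrt f$ in $L^2$. The second assertion follows from (1). ∎

## Appendix B. Proofs of the results of Section 2.

**Proof of Theorem 1.**

Suppose the theorem fails for some $d<1/2$. After scaling, there is a sequence of instances of (3) with $\sigma=1$, $\|e\|\to0$ and $\tau(\Sigma_1^{1/2}\Sigma_2^{1/2})\to0$. All objects, including $k$, may vary along the sequence. We suppress its index, and "eventually" means far enough along it. Fix $d'\in(d,1/2)$.

*Step 1. Reduction to disjoint spectra.*

Let $\Pi$ be the projection on the positive eigenspaces of $\Sigma_1-\Sigma_2$. It is a real symmetric circulant. Since $\min(x,y)\le\sqrt{xy}$,
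$$\|(I-\Pi)A_1u_1\|^2+\|\Pi A_2u_2\|^2\le\tau(\Sigma_1^{1/2}\Sigma_2^{1/2})\to0.$$
Move these two terms into $e$ and rescale. We may then assume that $A_1=\Pi A_1$ and $A_2=(I-\Pi)A_2$, that $C=\Sigma_1+\Sigma_2$ has $\tau C=1$, and that $\|e\|\to0$.

Put $v=A_1u_1-A_2u_2$. Its two terms lie in orthogonal subspaces invariant under $C$. Whatever the dependence between $u_1$ and $u_2$, we therefore have
$$\|Yv\|^2=\tau(Y^2C)\quad\text{for every real function }Y\text{ of }C.\tag{B1}$$

For $r\ge0$ define
$$H_r=rC(I+rC)^{-1},\quad m(r)=\tau\{C(I+rC)^{-1}\},\quad D(r)=r\,m(r),\quad\Phi(r)=\tau\log(I+rC).$$
The function $m=\Phi'$ decreases continuously and strictly from 1 to 0. The function $D$ increases, and $D'(r)=\tau\{C(I-H_r)^2\}$.

Let $Z_r=rv+B_r$, with the Brownian motion independent of everything else. Write
$$\mathcal E(r)=\|v-E(v|Z_r)\|^2,\qquad\mathcal I(r)=2I(v;Z_r)/k.$$
The linear estimate $\hat v_r=H_rZ_r/r$ has error
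$$\Delta_r=v-\hat v_r=(I-H_r)A_1u_1-(I-H_r)A_2u_2-H_rB_r/r.\tag{B2}$$
By (B1), $\|\Delta_r\|^2=D'(r)+\tau(H_r^2)/r=m(r)$. Hence $\mathcal E\le m$, and (F3) gives
$$\mathcal I(r)\le\Phi(r).\tag{B3}$$

*Step 2. Locating the dates of agreement.*

Choose $L>1$ with $d+(L-1)^{-2}<d'$. Let
$$\mathcal G_r=\{t:|\hat v_{r,t}+\zeta_t|\le L\sqrt{m(r)}\},$$
a function of $Z_r$, and let $P_r$ be the projection on these coordinates.

We claim that for each $\eta>0$ there is $m_\eta\in(0,1)$ with the following property. For every fixed $m_*\in(0,m_\eta)$, eventually
$$E\tau P_r\ge1-d',\qquad\|P_r(v+\zeta)\|^2\le\eta\,m(r)\qquad\text{whenever }m_*\le m(r)\le m_\eta.\tag{B4}$$

Let $T$ be an independent uniformly distributed date, and put $V=|v_T+\zeta_T|$. Pass once and for all to a subsequence along which the law of $V$ converges to a law $\pi$ on $[0,\infty]$. Write $\kappa^2=m(r)$. By (3) and Chebyshev's inequality,
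$$\Pr(T\notin\mathcal G_r)\le\Pr(V>\kappa)+\Pr\{|\Delta_{r,T}|>(L-1)\kappa\}\le d+\|e\|^2/m_*+(L-1)^{-2}.$$
This proves the first part of (B4).

Let $M\ge2L$. If $T\in\mathcal G_r$ and $V>M\kappa$, then $|\Delta_{r,T}|\ge V/2$. Hence
$$\frac{\|P_r(v+\zeta)\|^2}{\kappa^2}\le\frac\eta3+M^2\Pr\{\kappa\sqrt{\eta/3}\le V\le M\kappa\}+4E\Big[\frac{\Delta_{r,T}^2}{\kappa^2};\ |\Delta_{r,T}|>\frac{M\kappa}2\Big].$$

Each coordinate of each of the three terms in (B2) has variance at most $\kappa^2$, because the matrices are circulant. By the remark after (A1), the variables $\Delta_{r,T}^2/\kappa^2$ are uniformly integrable over all $r$ and all instances. Choose $M$ so that the last term is at most $\eta/3$.

Next choose $m_\eta$ so that $M^2\pi((0,M\sqrt{m_\eta}])<\eta/3$. For $m_*\le\kappa^2\le m_\eta$, the interval in the middle term lies in the fixed closed interval $[\sqrt{m_*\eta/3},M\sqrt{m_\eta}]$. By the portmanteau theorem, that term is eventually below $\eta/3$ for all these $\kappa$. This proves (B4).

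*Step 3. A lower bound for the information.*

We show that, for a constant $K_1$ depending only on $K$,
$$\mathcal I(s)\ge\tfrac12\Phi(s)-K_1D(s)\qquad(s>0).\tag{B5}$$

Fix $i\in\{1,2\}$. Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of $\Sigma_i$ that are at least $1/s$, and let the rows of $Q$ be corresponding real orthonormal eigenvectors. Since the spectra are disjoint,
$$Qv=\pm QA_iu_i=\operatorname{diag}(\sqrt{\lambda_l})\,Ou_i,$$
where $O$ has orthonormal rows. By (F1), the differential entropy of $Qv$ is at least $\frac12\sum\log\lambda_l-\ell\log(K_0K)$.

The vector $QZ_s/s$ equals $Qv$ plus independent $N(0,I/s)$ noise, and adding independent noise does not lower entropy. Therefore
$$2I(v;Z_s)\ge2I(Qv;QZ_s)\ge\sum_{l\le\ell}\log(s\lambda_l)-\ell\log(2\pi eK_0^2K^2).$$
This also holds when $\ell=0$.

Average over $i=1,2$ and divide by $k$. The non-zero eigenvalues of $C$ are those of $\Sigma_1$ and $\Sigma_2$ taken together. Now (B5) follows from
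$$\log(1+x)\le\log_+x+\min(x,1),\qquad 1_{\{x\ge1\}}\le\min(x,1)\le\frac{2x}{1+x}.$$

*Step 4. Agreement forces the information to grow.*

Choose $\gamma\in(0,1)$ and then $\eta_0>0$ so that
$$\beta=\frac{d'}{1-\gamma}+\frac{\eta_0}\gamma<\frac12.$$
Put $m_0=m_{\eta_0}$ and define $r_0$ by $m(r_0)=m_0$. Fix any $m_*\in(0,m_0)$, and let $r\ge r_0/\gamma$ satisfy $m(r)\ge m_*$. Eventually (B4), with $\eta=\eta_0$, applies at $\gamma r$ for all such $r$.

Write
$$\frac{Z_r-Z_{\gamma r}}{(1-\gamma)r}=v+\xi.$$
Here $\xi$ is centred normal with covariance $I/((1-\gamma)r)$, and is independent of $(v,Z_{\gamma r})$. Estimate $v$ by
$$\tilde v=-P_{\gamma r}\zeta+(I-P_{\gamma r})H_r(v+\xi).$$
This is a function of $(Z_{\gamma r},Z_r)$. Since $Z_{\gamma r}-\gamma Z_r$ is independent of $(v,Z_r)$, its mean squared error is at least $\mathcal E(r)$.

Using the independence of $\xi$, the constant diagonal of $H_r^2$, and (B1) and (B4), we obtain
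$$\mathcal E(r)\le\eta_0m(\gamma r)+D'(r)+\frac{d'\,\tau(H_r^2)}{(1-\gamma)r}\le\beta m(r)+D'(r).$$
The last inequality uses $m(\gamma r)\le m(r)/\gamma$ and $\tau(H_r^2)\le r\,m(r)$.

For $r<r_0/\gamma$ use $\mathcal E(r)\le1$. By (F3), whenever $m_*\le m(s)\le m_0$,
$$\mathcal I(s)\le r_0/\gamma+\beta\Phi(s)+D(s).$$
Also $r_0=D(r_0)/m_0\le D(s)/m_0$. Comparing with (B5), we find that eventually
$$\Phi(s)\le\Lambda D(s)\quad\text{whenever }m_*\le m(s)\le m_0,\qquad\Lambda=\frac{K_1+1+(\gamma m_0)^{-1}}{1/2-\beta}.\tag{B6}$$
Equivalently, $d\log\Phi/d\log s\ge1/\Lambda$ on this range. The constant $\Lambda$ depends neither on the instance nor on $m_*$.

*Step 5. The contradiction.*

Let $\chi=(1-2d')/16$, and take $\iota$ from Lemma A.2. Choose $\omega\in(0,1)$ with
$$\Lambda\omega^{1/\Lambda}\le\iota,\qquad2\sqrt\omega<(1-2d')/2.$$
Put $m_1=\min(m_0,m_{\omega^2})$ and $m_*=\omega m_1$. Fix an instance for which (B6) holds and (B4) holds with $\eta=\omega^2$.

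Define $r<s$ by $m(r)=m_1$ and $m(s)=m_*$. Since $D$ increases, $r/s\le\omega$. By (B6),
$$\Phi(r)\le\omega^{1/\Lambda}\Phi(s)\le\iota\,s\,m_*.$$
Write $\mathcal G=\mathcal G_r$ and $P=P_r$. By data processing, (B3) and (B4),
$$I(\mathcal G;u_i)\le\iota ksm_*,\qquad E\tau P\ge1-d',\qquad\|P(v+\zeta)\|^2\le\omega m_*.\tag{B7}$$

Take $N$ and $F_0$ from Lemma A.1 for this $P$ and $s$, so that $\tau F_0=m_*$. Let $S$ be the matrix sign of $N(\Sigma_1-\Sigma_2)N$, and let $X_i=NA_i$. We can write $A_i=C^{1/2}O_i$ with $O_i$ a circulant contraction. Since circulants commute, Lemma A.1 gives
$$X_i^\top X_i\preceq O_i^\top F_0O_i\preceq F_0.$$
Thus Lemma A.2 applies to both $u_1$ and $u_2$. Consider
$$\Gamma=E\langle X_1u_1,SX_1u_1\rangle-E\langle X_2u_2,SX_2u_2\rangle.$$
By Lemmas A.2 and A.1,
$$\Gamma\ge E\tau|N(\Sigma_1-\Sigma_2)N|-2\chi m_*\ge(1-2d'-2\chi)m_*.\tag{B8}$$

On the other hand $X_1u_1-X_2u_2=Nv$, so
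$$\Gamma=E\langle N(v+\zeta),S(X_1u_1+X_2u_2)\rangle-E\langle SN\zeta,X_1u_1+X_2u_2\rangle.$$
Since $|Nx|\le|Px|$, (B7) bounds the first term by $2\sqrt\omega\,m_*$. Also
$$\|N\zeta\|\le\|N(v+\zeta)\|+\|Nv\|\le3\sqrt{m_*}.$$
Lemma A.2 with $b=SN\zeta/3$ then bounds the absolute value of the second term by $6\chi m_*$.

Together with (B8), this gives $1-2d'\le2\sqrt\omega+8\chi<1-2d'$, a contradiction. ∎

**Proof of Corollary 1.**

Fix $d'\in(d,1/2)$. Let $k\to\infty$ through values at which the average in (4) is at most $d'$, and put $q=\lfloor\sqrt k\rfloor$. By Lemma A.3, the decomposition (3) holds with $z_t=y_{1t}-y_{2t}$, $\zeta_t=\mu_1-\mu_2$ and $\|e\|/\sigma\to0$. Apply Theorem 1 with $d'$, and then the last assertion of Lemma A.3. ∎

## Appendix C. The breakdown point.

We first justify (6). By Assumption 1(b), for each $\eta>0$ there is a rounding map with finitely many values that changes $u_t$ by at most $\eta$ in $L^2$, for every $\nu\in\mathcal N$. For fixed $k$, the empirical frequencies of the rounded blocks converge uniformly in $\nu$. So the left side of (6) tends to zero for each fixed $k$, and any sufficiently slow $q_n\to\infty$ will do.

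**Lemma C.1** *For every $\theta\in\Theta$, the uncontaminated series fits $\theta$ with probability tending to one.*

Proof. Assumption 2 gives $t_q=o(\delta)$. By Lemma A.3, replacing each block of $y$ by $\mu+Au$, where $u$ is the corresponding block of innovations, moves $Q_\theta$ by $o(\delta)$ and $P_y$ by $o_p(\delta)$ in the distance $W$. Since $\|A\|_{op}\le\sqrt{2q+1}\,\|a\|$, (6) shows that the two resulting laws are at expected distance $O(q^{-1/2})=o(\delta)$. ∎

**Lemma C.2** *Let $0<d<1$. Suppose that $x_1$ fits $\theta_1$, that $x_2$ fits $\theta_2$, and that $x_1,x_2$ differ at no more than $dn$ dates. For all large $n$, uniformly in these objects:*

*(a) if $d<1/2$, then $\rho(f_1,f_2)\ge r_d>0$, where $r_d\to1$ as $d\to0$;*

*(b) $\int f_2\le K_d\int f_1$.*

*The constants $r_d$ and $K_d$ depend only on $d$ and $\mathcal N$.*

Proof. Draw a block index uniformly, and let $z$ be the difference of the blocks of $x_1$ and $x_2$ with that index. Couple the block of $x_i$ to a vector with law $Q_{\theta_i}$ at distance at most $\delta\|a_i\|$. Then generate the innovations of that vector from their conditional law given the vector.

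By Lemma A.3 this produces the decomposition (3), with $\zeta_t=\mu_1-\mu_2$, with $d+o(1)$ in place of $d$, and with $\|e\|=o(\sigma)$. In addition,
$$\rho(\Sigma_1,\Sigma_2)=\rho(f_1,f_2)+o(1),\qquad\tau\Sigma_i=(1+o(1))\int f_i.$$
All these error terms are uniform. Theorem 1 now gives a positive lower bound in (a).

For the remaining claims scale to $\sigma=1$ and write $v=A_1u_1-A_2u_2$. Apply the triangle inequality in $L^2$ to each discrete Fourier coefficient of $v$. As in Gray, Neuhoff and Shields (1975), this gives
$$1-\rho(\Sigma_1,\Sigma_2)\le\|v\|^2\le\|v+\zeta\|^2.$$
Off the support of $z$ we have $v_t+\zeta_t=e_t$. For $d<1/2$ this shows that the constant $\zeta_t$ is uniformly bounded. The variables $(v_t+\zeta_t)^2$ are thus uniformly integrable, and their contribution from the support of $z$ is uniformly small when $d$ is small. Hence $r_d$ can be chosen to tend to one as $d\to0$.

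If (b) failed, there would be a sequence with $\tau\Sigma_1\to0$ and $\tau\Sigma_2\to1$. For a uniformly distributed date $T$ and every $\kappa>0$, (3) would then give
$$\liminf\Pr\{|(A_2u_2)_T-\zeta_T|\le\kappa\}\ge1-d.$$
By (F1) with $\ell=1$, this limit is at most $2K_0K\kappa$, a contradiction for small $\kappa$. ∎

**Proof of Theorem 2.**

If $y$ fits $\theta$, then $R_n(\theta)\le\varepsilon$ under every $\varepsilon$-contamination, so Lemma C.1 gives (a). Two members of $\mathcal S_n(\varepsilon)$ come from fitting series that differ at no more than $2\varepsilon n$ dates. Lemma C.2(a), with any $d\in(2\varepsilon,1/2)$, gives (b).

Now let $\varepsilon\ge1/4$. Let $y_t$ be a zero-mean Gaussian AR(1) process with coefficient $\phi\in(0,1)$ and spectral density $f_\phi$. Then $\tilde y_t=(-1)^ty_t$ is Gaussian AR(1) with coefficient $-\phi$. As $\phi\to1$, the share of power in $(-\pi/2,\pi/2)$ tends to one for $f_\phi$ and to zero for $f_{-\phi}$. Hence $\rho(f_\phi,f_{-\phi})\to0$.

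For $n$ divisible by four, put
$$w_t=-y_t\ \text{ if }t\equiv1\pmod4,\qquad w_t=y_t\ \text{ otherwise}.\tag{C1}$$
This series differs from $y$ only at $t\equiv1$, and from $\tilde y$ only at $t\equiv3\pmod4$. It is thus an $\varepsilon$-contamination of both.

By the first condition in (5), $\mathcal S_n$ contains both $f_\phi$ and $f_{-\phi}$ with probability bounded away from zero along these $n$. For $\phi$ close enough to one, this contradicts the second condition. ∎

**Proof of Corollary 2.**

If $f$ satisfies $H_0$ and $g$ satisfies $H_1$, the Cauchy–Schwarz inequality on $\Omega$ and on $\Omega^c$ gives $\rho(f,g)\le2\sqrt\kappa$. Choose $\kappa$ so that $2\sqrt\kappa$ is below the constant in Theorem 2(b). For large $n$, the set $\mathcal S_n(\varepsilon)$ cannot then meet both hypotheses. Accept $H_0$ exactly when the set meets $H_0$, and apply Theorem 2(a). The converse follows from (C1) with $\phi$ close to one. ∎

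**Proof of Theorem 3.**

Work on the event that $y$ fits $\theta$. Then $R_n(\hat\theta)\le R_n(\theta)\le\varepsilon$, so some series fitting $\hat\theta$ differs from $y$ at no more than $2\varepsilon n$ dates. Lemma C.2(a) gives (a), with $c_\varepsilon=r_{2\varepsilon}$.

For (b), note that $(1-\varepsilon)^2>1/2$, and choose an integer $L$ with
$$d=1-(1-\varepsilon)^2+1/L<1/2.$$
Take any $L$ members of $\mathcal S_n(\varepsilon)$, and let $G_1,\dots,G_L$ be the sets of dates at which their fitting series equal $w$. Each has at least $(1-\varepsilon)n$ elements. By Cauchy–Schwarz,
$$\sum_{i,j}\#(G_i\cap G_j)\ge L^2(1-\varepsilon)^2n.$$
The diagonal terms contribute at most $Ln$, so $\#(G_i\cap G_j)\ge(1-d)n$ for some $i\ne j$. By Lemma C.2(a), those two members have overlap at least $r_d$.

Choose a maximal subset of $\mathcal S_n(\varepsilon)$ whose pairwise overlaps are all below $r_d$. It has fewer than $L$ elements. Let $\bar f$ be their average, and define $\bar f$ arbitrarily if $\mathcal S_n(\varepsilon)$ is empty.

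Since $f_\theta\in\mathcal S_n(\varepsilon)$, maximality gives an element $g$ of the subset with $\rho(f_\theta,g)\ge r_d$. We have $\bar f\ge g/L$, and Lemma C.2(b) gives $\int\bar f\le K'\int f_\theta$, with $K'$ depending only on $\varepsilon$ and $\mathcal N$. Therefore
$$\rho(\bar f,f_\theta)\ge\frac{r_d}{\sqrt L\,(1+K')}>0.\qquad∎$$

## References

[1] Davies P.L. and U. Gather (2005) Breakdown and Groups, Annals of Statistics, 33, 977-1035.

[2] Donoho D.L. and R.C. Liu (1988) The "Automatic" Robustness of Minimum Distance Functionals, Annals of Statistics, 16, 552-586.

[3] Donoho D.L. and P.B. Stark (1989) Uncertainty Principles and Signal Recovery, SIAM Journal on Applied Mathematics, 49, 906-931.

[4] Genton M.G. and A. Lucas (2003) Comprehensive Definitions of Breakdown Points for Independent and Dependent Observations, Journal of the Royal Statistical Society B, 65, 81-94.

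[5] Gray R.M., D.L. Neuhoff and P.C. Shields (1975) A Generalization of Ornstein's $\bar d$ Distance with Applications to Information Theory, Annals of Probability, 3, 315-328.

[6] Guo D., S. Shamai and S. Verdú (2005) Mutual Information and Minimum Mean-Square Error in Gaussian Channels, IEEE Transactions on Information Theory, 51, 1261-1282.

[7] Hampel F.R. (1971) A General Qualitative Definition of Robustness, Annals of Mathematical Statistics, 42, 1887-1896.

[8] He X., D.G. Simpson and S.L. Portnoy (1990) Breakdown Robustness of Tests, Journal of the American Statistical Association, 85, 446-452.

[9] Horowitz J.L. and C.F. Manski (1995) Identification and Robustness with Contaminated and Corrupted Data, Econometrica, 63, 281-302.

[10] Kleiner B., R.D. Martin and D.J. Thomson (1979) Robust Estimation of Power Spectra, Journal of the Royal Statistical Society B, 41, 313-351.

[11] Ma Y. and M.G. Genton (2000) Highly Robust Estimation of the Autocovariance Function, Journal of Time Series Analysis, 21, 663-684.

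[12] Muler N., D. Peña and V.J. Yohai (2009) Robust Estimation for ARMA Models, Annals of Statistics, 37, 816-840.

[13] Ornstein D.S. and B. Weiss (1990) How Sampling Reveals a Process, Annals of Probability, 18, 905-930.

[14] Raymaekers J. and P.J. Rousseeuw (2023) Challenges of Cellwise Outliers, arXiv:2302.02156.

[15] Rousseeuw P.J. (1984) Least Median of Squares Regression, Journal of the American Statistical Association, 79, 871-880.

[16] Rousseeuw P.J. and A.M. Leroy (1987) Robust Regression and Outlier Detection, Wiley, New York.

[17] Rudelson M. and R. Vershynin (2013) Hanson–Wright Inequality and Sub-Gaussian Concentration, Electronic Communications in Probability, 18, no. 82.

[18] Rudelson M. and R. Vershynin (2015) Small Ball Probabilities for Linear Images of High-Dimensional Distributions, International Mathematics Research Notices, 2015, 9594-9617.

[19] Russo D. and J. Zou (2016) Controlling Bias in Adaptive Data Analysis Using Information Theory, Proceedings of Machine Learning Research, 51, 1232-1240.

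[20] Zinde-Walsh V. (2002) Asymptotic Theory for Some High Breakdown Point Estimators, Econometric Theory, 18, 1172-1196.
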